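# Limits of Approximation Schemes for Unit Jobs with Complete Multipartite Incompatibility Graph on Uniform Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheduling of unit jobs on uniform machines when the jobs are divided into parts and no machine may process jobs from two parts. Pikies, Turowski and Kubale gave a PTAS for $C_{max}$ with exponent $O(\epsilon^{-1}\log\epsilon^{-1})$, and a $4$-approximation algorithm for $\sum C_j$. We show how far these results can be improved. Our lower bounds hold with the number of jobs written in unary. They assume the Satisfiability Hypothesis, which says that 3-SAT with $N$ clauses needs time $2^{N^{1-o(1)}}$.

For $C_{max}$, no scheme runs in time $2^{\mathrm{poly}(1/\epsilon)}|I|^{O((1/\epsilon)^{1-\theta})}$ on inputs of length $|I|$, for any $\theta>0$. So the known exponent is almost optimal, and it cannot be traded for a factor $2^{\mathrm{poly}(1/\epsilon)}$.

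For $\sum C_j$ we give, unconditionally, a deterministic EPTAS with running time $2^{O(\epsilon^{-1/2}\log^2\epsilon^{-1})}|I|^{O(1)}$. Under the hypothesis, the power $1/2$ cannot be lowered.

**Index terms:** job scheduling, uniform machines, incompatibility graph, makespan, total completion time, approximation schemes, lower bounds

## I. Introduction

### A. An example application

A laboratory tests samples for several pathogens on analyzers of different throughput. Every sample needs the same amount of work. To prevent contamination, an analyzer may handle only one pathogen during a shift. The laboratory may want to finish early, or it may want a short average wait for a result.

The samples are unit jobs, the analyzers are uniform machines, and the two goals are $C_{max}$ and $\sum C_j$. Both problems are strongly NP-hard, by the same reduction [12]. We will see that accuracy nevertheless has a very different price in the two cases.

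### B. Notation and description of the problems

There are $n$ unit jobs, divided into *parts*, and $m$ machines with speeds $s_1,\dots,s_m$. Jobs from different parts are incompatible and cannot share a machine. The *load* $c_i$ of machine $i$ is the number of its jobs. With $T(c)=c(c+1)/2$, we have
$$C_{max}=\max_i \frac{c_i}{s_i},\qquad \sum C_j=\sum_i \frac{T(c_i)}{s_i}.$$
The two problems are denoted $Q|G=\textit{complete multipartite},p_j=1|C_{max}$ and $Q|G=\textit{complete multipartite},p_j=1|\sum C_j$. The number of parts is not fixed. As in [12], jobs are listed one by one, so the input length $|I|$ is at least $n$. We write $s(X)$ for the total speed of a set $X$ of machines.

A *scheme* is a deterministic algorithm that takes an instance and $\epsilon\in(0,1)$ and returns a schedule within a factor $1+\epsilon$ of the optimum. It is an EPTAS if it runs in time $f(\epsilon)|I|^{O(1)}$.

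We use the *Satisfiability Hypothesis* (SH) of Stearns and Hunt [13] in the following form: there is no $\theta>0$ such that 3-SAT with $N$ clauses can be decided in time $2^{O(N^{1-\theta})}$.

### C. An overview of previous work

Scheduling with incompatible jobs goes back to Bodlaender, Jansen and Woeginger [3]. Mallek et al. [10] considered complete bipartite graphs on uniform machines, with the number of jobs written in binary. Pikies, Turowski and Kubale [12] studied the unary model. Building on the PTAS of Azar and Epstein for machine covering [1], they obtained a scheme for $C_{max}$ with running time $n^{O(1)}m^{O(\epsilon^{-1}\log\epsilon^{-1})}$. For $\sum C_j$ they obtained the ratio $4$. To our knowledge these are the best published algorithms, and strong NP-hardness is the only published lower bound in this model.

For arbitrary jobs without incompatibilities, efficient schemes are known. Jansen [8] gave an EPTAS for $Q||C_{max}$, and time $2^{O(\epsilon^{-1}\log^2\epsilon^{-1})}+O(n)$ suffices for this problem [9]. Epstein and Levin [7] gave an EPTAS for $\ell_p$-norm load balancing on uniform machines.

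Chen, Jansen and Zhang [4] excluded time $2^{O((1/\epsilon)^{1-\theta})}+n^{O(1)}$ for $P||C_{max}$. For $\ell_p$-norm load balancing on identical machines, Chen, Tao and Verschae [5] showed that the right power of $1/\epsilon$ is $1/2$. Both lower bounds were stated under the Exponential Time Hypothesis (ETH). The preprint [15] refers to a recent refutation of ETH and restates the bound of [4] under the weaker SH. Nothing below depends on the status of ETH.

We prove three results.

1. Under SH, the problem with $C_{max}$ has no scheme running in time $2^{(1/\epsilon)^A}|I|^{O((1/\epsilon)^{1-\theta})}$, for any constants $A,\theta>0$ (Theorem 1).
2. Under SH, the problem with $\sum C_j$ has no scheme running in time $|I|^{O((1/\epsilon)^{1/2-\theta})}$, for any $\theta>0$ (Theorem 2).
3. The problem with $\sum C_j$ has an EPTAS running in time $2^{O(\epsilon^{-1/2}\log^2\epsilon^{-1})}|I|^{O(1)}$ (Theorem 3).

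Unlike the bound of [4], Theorem 1 rules out running times of the kind achieved in [8], [9]. It does not rule out an EPTAS whose factor $f(\epsilon)$ grows faster than every $2^{(1/\epsilon)^A}$.

The main obstacle in proving it is the unary encoding, which leaves only $O(\log n)$ orders of magnitude for the sizes of parts. We make each order of magnitude simulate one step of $\Theta(1/\epsilon)$ parallel processors. Their stacks are stored in the multiplicities of machines.

Theorems 2 and 3 borrow from [4] and [5]. Passing a truth value along a chain whose index changes digit by digit is an idea of [4]. From [5] we take the use of a gap version of satisfiability, and the principle that precision $\sqrt\epsilon$ can suffice for error $\epsilon$.

## II. Uniform machines

### A. From equations to orders

Both lower bounds start with the same construction. Consider equations $\sum_x a_{ex}x=b_e$ with integer data, in integer variables $0\le x\le u_x$. We assume that every variable occurs in some equation, and that each equation taken alone has a solution. Fix a positive integer $\eta_e$ for each equation, and put
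$$\tau_x=\sum_e|a_{ex}|\eta_e,\qquad U_e=\sum_x|a_{ex}|u_x,\qquad H_e=b_e+\sum_{x:\,a_{ex}<0}|a_{ex}|u_x .$$
Our assumptions give $\tau_x>0$ and $0\le H_e\le U_e$.

A *stock* is a set of *light* and *heavy* items, together with a number called its *surplus*. A heavy item carries this surplus, and a light item carries none. We create the following stocks.

- For each equation, there are stocks $e$ and $\bar e$ with surplus $\eta_e$ and $U_e$ items each. They have $H_e$ and $U_e-H_e$ heavy items, respectively.
- For each variable, there is a stock $f_x$ with surplus $\tau_x$. It has $u_x$ light and $u_x$ heavy items.

An *order* has a *pattern*, which is a multiset of stocks, and a *target*. It is *served* if it receives one item for each entry of its pattern, and the total surplus of these items equals the target.

For each variable we create $u_x$ orders of kind $x$ and $u_x$ orders of kind $\bar x$, all with target $\tau_x$. The pattern of kind $x$ contains $f_x$ once. For each equation it also contains $|a_{ex}|$ copies of $e$ if $a_{ex}>0$, or of $\bar e$ if $a_{ex}<0$. In the pattern of kind $\bar x$, the stocks $e$ and $\bar e$ change places.

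The construction is *balanced*: every stock has as many items as it has occurrences in patterns, and the total surplus equals the total target. Indeed, both totals are $2\sum_xu_x\tau_x$.

**Lemma 1.** *All orders can be served simultaneously if and only if the system has a solution.*

*Proof.* There are two ways to serve an order. Either its item from $f_x$ is heavy and all the others are light, or that item is light and all the others are heavy. In the second case we say that the order is *on*.

Suppose that all orders are served, so that all items are used. Let the value of $x$ be the number of orders of kind $x$ that are on. Since $f_x$ has $u_x$ light items, exactly $u_x-x$ orders of kind $\bar x$ are on. Counting the heavy items of stock $e$ gives
$$\sum_{a_{ex}>0}a_{ex}x+\sum_{a_{ex}<0}|a_{ex}|(u_x-x)=H_e,\tag{1}$$
which is equation $e$.

Conversely, given a solution, switch on $x$ orders of kind $x$ and $u_x-x$ orders of kind $\bar x$. This requires $H_e$, $U_e-H_e$ and $u_x$ heavy items from $e$, $\bar e$ and $f_x$, respectively. These are exactly the available numbers. ∎

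### B. A lower bound for $Q|G=\textit{complete multipartite},p_j=1|C_{max}$

A *grid system* with $L$ rows and $g\le L$ columns is a system as above whose variables and equations are placed in cells $(t,p)$, where $0\le t<L$ and $0\le p<g$. We require the following, for an absolute constant $c_0$.

- Each cell holds at most $c_0$ variables and at most $c_0$ equations.
- A variable in cell $(t,p)$ occurs only in equations of the *block* $\{t,t+1\}\times\{p,p+1\}$.
- All coefficients satisfy $|a_{ex}|\le2$, and all bounds satisfy $u_x\le 2^L$.

#### 1) From a formula to a grid system

**Lemma 2.** *Given a 3-SAT formula with $N$ clauses and an integer $1\le g\le N$, one can construct in polynomial time a grid system with $g$ columns and $L=O((N/g)\log N+g^4)$ rows that has a solution if and only if the formula is satisfiable.*

*Proof.* At the price of a linear increase in size, we may assume that every variable occurs at most three times [14]. Distribute the variables and the clauses evenly among $g$ processors standing in a line. Choose $v=O(N/g)$ so that each processor has at most $v/3$ variables and at most $v/3$ clauses.

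Each processor has a constant number of registers. Some hold a bit, and the others hold an integer in $[0,2^v)$, which we view as a stack of bits. The contents of the registers of processor $p$ after step $t$ are the variables of cell $(t,p)$. Equations in row $0$ set them to zero.

The equations of step $t$ lie in row $t$. With a prime denoting the new value, we use the following operations.

- *Push* a bit $b$ on a stack $S$: $S'=2S+b$.
- *Pop* a bit: $S=2S'+b'$.
- *Guess* a bit: no equation determines $b'$.
- *Test* a linear equation on the bit registers.
- *Swap* two stacks of neighbouring processors: $S_p'=S_{p+1}$ and $S_{p+1}'=S_p$.

Every register that is not changed gets an equation preserving its value. The equations of a swap are placed in column $p+1$, and all others in the column of their processor. Hence any program that is fixed in advance gives a system with the required locality. Its solutions are the runs that pass all tests. Variables that occur in no equation are deleted.

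The program has three phases.

1. Each processor guesses the values of its variables, pushes three copies of each, and pads its stack to $v$ bits.
2. The $gv$ bits are permuted, so that each processor receives, clause by clause, the values needed by its clauses.
3. For each clause, the processor pops these values and guesses bits $y,z$. It tests that the sum of the literals is $1+y+z$.

Some run passes all tests exactly when the formula is satisfiable. Phases 1 and 3 take $O(v)$ steps. It remains to implement the permutation, which depends only on the formula.

A single processor can rearrange its own $v$ bits in any prescribed way in $O(v\log v)$ steps, by radix sort on their target positions. In one pass it pops every bit and pushes it on $S_0$ or $S_1$, according to the current binary digit of its target position. It then empties $S_1$, followed by $S_0$, onto the original stack. This pass is stable.

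Now count the bits that have to go from processor $p$ to processor $p'$. These counts form a $g\times g$ matrix with all row and column sums equal to $v$. By Hall's theorem we can repeatedly subtract a multiple of a permutation matrix so that a positive entry becomes zero. Thus the matrix equals $\sum_l v_l\Pi_l$, with at most $g^2$ permutation matrices $\Pi_l$ and positive integers $v_l$ of sum $v$.

Each processor first arranges its bits by the round $l$ in which they leave. In round $l$ it moves $v_l$ bits to an empty stack. These $g$ stacks are permuted according to $\Pi_l$, using at most $g^2$ swaps. Each processor then moves the received bits to an output stack. After the last round it rearranges that stack.

The total number of steps is $O(v\log v+g^4)$. Adding idle steps ensures that $L\ge\max\{v,g\}$. ∎

#### 2) From a grid system to a schedule

In the next lemma the gap depends on the number of columns, but not on the number of rows or on the bounds $u_x$.

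**Lemma 3.** *Given a grid system, one can construct in time $2^{O(L)}$ a scheduling instance and a number $\epsilon$ with $1/\epsilon=O(g)$ that have the following properties. If the system has a solution, then some schedule has $C_{max}=1$. Otherwise every schedule has $C_{max}>1+\epsilon$.*

*Proof.* Build the stocks and orders with $\eta_e=R^t$ for each equation in row $t$, where
$$h=8c_0+1,\qquad \rho=h+1,\qquad R=2\rho^2 .$$
Place each stock and each order in the cell of its equation or variable. A pattern has at most $h$ entries, all in the block of its order. The surplus of a stock in row $t$ is $R^t$ times an integer not exceeding $hR$.

Give each stock a *colour* $\chi\in\{1,\dots,12c_0\}$ that encodes the parity of its row, the parity of its column, and its number within its cell. Different stocks in one block then have different colours. Put
$$Z=h^2R^2+1,\qquad E=gZ^{12c_0+1},\qquad K=4hRE,\qquad \epsilon=\frac1{2hRK}.$$

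Each item in cell $(t,p)$ with colour $\chi$ becomes a machine of speed
$$R^t\left(K+pZ^{12c_0+1}+Z^{\chi}\right)+(\text{the surplus it carries}).$$
This speed is a multiple of $R^t$ and lies in $[KR^t,(K+E)R^t]$. Each order becomes a part. Its size is the target plus the sum of the light speeds over the entries of the pattern.

The instance has size $2^{O(L)}$. By balance, the total speed equals the number of jobs. If the system has a solution, then Lemma 1 gives a schedule with $C_{max}=1$.

Conversely, take a schedule with $C_{max}\le1+\epsilon$. Consider an order in cell $(t,p)$, its part $J$, and the set $X$ of machines processing $J$. Let machine $i$ come from cell $(t_i,p_i)$ and have colour $\chi_i$. Since $|J|\le2KhR^{t+1}=R^t/\epsilon$, we have
$$s(X)\ge\frac{|J|}{1+\epsilon}>|J|-R^t.\tag{2}$$
We prove in four steps that $X$ serves the order.

*Step 1: the rows are right.* Let the pattern have $\alpha$ entries in row $t$ and $\beta$ entries in row $t+1$. Put
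$$\mu=\alpha R^t+\beta R^{t+1},\qquad \mu(X)=\sum_{i\in X}R^{t_i}.$$
If $\mu(X)\le\mu-R^t/2$, then
$$s(X)\le(K+E)\mu(X)\le K\mu+EhR^{t+1}-KR^t/2\le|J|-R^t,$$
contrary to (2). Hence
$$\mu(X)>\mu-R^t/2.\tag{3}$$

Give machine $i$ the *value* $\rho^{t_i}$. The value of the pattern is $\nu=\alpha\rho^t+\beta\rho^{t+1}<\rho^{t+2}$. Suppose that $X$ has value at most $\nu$. Then it has no machine above row $t+1$. It has at most $\beta$ machines in row $t+1$, because $\alpha<\rho$.

A machine in a row up to $t$ contributes at most $(R/\rho)^t$ to $\mu(X)$ per unit of value. So fewer than $\beta$ machines in row $t+1$ would give
$$\mu(X)\le(\beta-1)R^{t+1}+\rho^{t+2}(R/\rho)^t=\beta R^{t+1}-R^{t+1}/2,$$
contrary to (3). Thus there are exactly $\beta$ of them, and the remaining machines have value at most $\alpha\rho^t$. Fewer than $\alpha$ machines in row $t$ would now give
$$\mu(X)\le\mu-R^t+\rho^{t+1}(R/\rho)^{t-1}=\mu-R^t/2,$$
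again contrary to (3).

Consequently $X$ has value at least $\nu$. Equality holds only if $X$ consists of $\alpha$ machines from row $t$ and $\beta$ machines from row $t+1$. By balance, the values of all patterns add up to the value of all machines. So equality holds for every order, and every machine is used.

*Step 2: the total speed is exact.* Both $s(X)$ and $|J|$ are now multiples of $R^t$, so (2) gives $s(X)\ge|J|$. Since the total speed equals the number of jobs, $s(X)=|J|$ for every order.

*Step 3: the colours and the surplus are right.* We have
$$\frac{s(X)-K\mu}{R^t}=Z^{12c_0+1}\sum_{i\in X}R^{t_i-t}p_i+\sum_{i\in X}R^{t_i-t}Z^{\chi_i}+\frac{\text{surplus of }X}{R^t}.$$
The last term is an integer not exceeding $h^2R^2<Z$. In the middle sum, each power of $Z$ has a coefficient of at most $hR<Z$. The number $(|J|-K\mu)/R^t$ has the same kind of expansion.

Compare the two numbers in base $Z$. The surplus of $X$ equals the target. The set $X$ has the same colours as the pattern, with multiplicities, because a colour determines whether $t_i=t$ or $t_i=t+1$. Finally, $\sum_{i\in X}R^{t_i}p_i$ equals the corresponding sum for the pattern.

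*Step 4: the columns are right.* Consider
$$\Psi(X)=\sum_{i\in X}R^{t_i}(p_i-p)(p_i-p-1).$$
All its terms are nonnegative, and the corresponding sum for the pattern is zero. By Steps 1 and 3, $\Psi(X)$ therefore equals $\sum_{i\in X}R^{t_i}p_i^2$ minus the corresponding sum for the pattern. By balance, these differences add up to zero over all orders. Hence $\Psi(X)=0$, and $X$ lies in the block of its order.

Within a block, colours identify stocks. So every order is served, and the system has a solution by Lemma 1. ∎

**Theorem 1.** *Assume SH, and let $A>0$ and $0<\theta<1$. Then $Q|G=\textit{complete multipartite},p_j=1|C_{max}$ has no scheme running in time $2^{(1/\epsilon)^A}|I|^{O((1/\epsilon)^{1-\theta})}$.*

*Proof.* Let $\kappa=\min\{1/5,1/(2A)\}$. Given a formula with $N$ clauses, apply Lemmas 2 and 3 with $g=\lceil N^\kappa\rceil$. Then $1/\epsilon=O(N^\kappa)$, and both $|I|$ and the construction time are $2^{O(N^{1-\kappa}\log N)}$.

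A scheme returns a schedule with $C_{max}\le1+\epsilon$ exactly when the formula is satisfiable. With the stated running time it would decide 3-SAT in time $2^{O(\sqrt N+N^{1-\kappa\theta}\log N)}$, contrary to SH. ∎

### C. A lower bound for $Q|G=\textit{complete multipartite},p_j=1|\sum C_j$

One badly covered part has little effect on a sum, so we now have to force many of them. We use two known facts.

- **Gap formulas** ([6], with the degree reduction of [11]). There are constants $\zeta>0$ and $d_0$, and a polynomial-time map from 3-SAT formulas with $N$ clauses to 3-SAT formulas with $N'\le N(\log N)^{O(1)}$ clauses, in which each variable occurs at most $d_0$ times. A satisfiable input gives a satisfiable output. For an unsatisfiable input, every assignment falsifies at least $\zeta N'$ clauses of the output.
- **Rearrangeability** ([2]). Every permutation of $\{0,\dots,D-1\}^r$ is a composition of $2r-1$ permutations, each of which changes only one fixed coordinate. They can be found in polynomial time by bipartite edge colouring.

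**Lemma 4.** *Fix an integer $r\ge1$. Given a 3-SAT formula with $N$ clauses, one can construct in polynomial time a scheduling instance and numbers $C^*$ and $\epsilon$, with $1/\epsilon\le N^{2+8/r}(\log N)^{O(1)}$, that have the following properties. If the formula is satisfiable, then some schedule has $\sum C_j=C^*$. Otherwise every schedule has $\sum C_j>(1+\epsilon)C^*$.*

*Proof.* Pass to the gap formula. We may assume that no clause repeats a variable. By taking disjoint copies, we may also assume that $N'$ exceeds a suitable constant.

For each clause, write an equation saying that the sum of its literals is $1+y+z$, where $y$ and $z$ are new bits. Build the stocks and orders with all $u_x=1$ and all $\eta_e=1$.

*The nodes.* Let $\Gamma$ be the bipartite graph that joins each order to the stocks in its pattern. It has $\Theta(N')$ vertices, and all degrees and surpluses are at most a constant $\Delta$. An edge inherits the surplus of its stock. Colour the edges properly with $\Delta$ colours. Give the vertices distinct *labels* in $\{0,\dots,D-1\}^r$, where $D=\Theta(N'^{1/r})$.

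For each colour, extend its matching to a permutation that takes labels of orders to labels of stocks. Write this permutation as $\pi_{2r-1}\circ\dots\circ\pi_1$, where $\pi_t$ changes only coordinate $k_t$. Replace each edge of this colour by *nodes* $v_0,\dots,v_{2r-1}$. The node $v_0$ has the label of the order, and $\pi_t$ maps the label of $v_{t-1}$ to that of $v_t$.

The *class* of $v_t$ is the pair consisting of the colour and $t$. A node is determined by its class and its label. Number the classes by $\chi=1,\dots,2r\Delta$, and put $Z=\Delta^2+1$.

*The machines.* A node $v_t$ with label $z$ gives two machines, indexed by $b\in\{0,1\}$. Their speeds have the following $r+4$ digits in base $\Delta D$:

- a leading digit $1$;
- the digits $z_1,\dots,z_r$;
- two check digits, numbered $0$ and $1$, of which digit $t\bmod2$ is $z_{k_t}$ and the other is $0$ (both are $0$ if $t=0$);
- a last digit, equal to $Z^\chi$ plus $b$ times the surplus of the edge.

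As $N'$ is large, all digits are less than $D$. So no carries occur when at most $\Delta$ speeds are added.

*The parts.* Each part has a pattern of nodes and a target. Its size is the target plus the sum of the speeds with $b=0$ over the pattern.

- An *order part* has the nodes $v_0$ of the edges at an order, and the target of that order.
- A *link part* has two consecutive nodes $v_{t-1},v_t$ of an edge. Its target is the surplus of that edge.
- A *stock part* has the nodes $v_{2r-1}$ of the edges at a stock. Its target is the surplus of the stock times the number of its light items.

Every node occurs in two patterns. Together with balance, this shows that the total speed is $n$. Moreover,
$$m=O(N'),\qquad s_{max}=O(N'D^3),\qquad n=O(N's_{max}).$$
Put $C^*=(n+m)/2$. In any schedule the numbers $d_i=c_i-s_i$ add up to zero, and so
$$\sum C_j=C^*+\sum_i\frac{d_i(d_i+1)}{2s_i}\ \ge\ C^*+\frac{\sum_i\max\{d_i,0\}}{s_{max}}=C^*+\frac{\sum_i|d_i|}{2s_{max}}.\tag{4}$$

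*A satisfiable formula.* Serve all orders as in Lemma 1. For each edge, let $b=1$ if its order receives a heavy item along it, and $b=0$ otherwise. Give machine $b$ of each node to the adjacent part on the side of the order, and machine $1-b$ to the other adjacent part. Every part receives total speed equal to its size. Thus the loads $c_i=s_i$ are feasible, and they give $\sum C_j=C^*$.

*An unsatisfiable formula.* Take any schedule, and attach its idle machines to arbitrary parts. Call a part *exact* if its machines have total speed equal to its size. Call it *proper* if, in addition, they consist of one machine from each node of its pattern. Let $\xi$ be the number of inexact parts.

By the leading digit, an exact part has at most $\Delta$ machines, so we may compare speeds digit by digit. The last digit, read in base $Z$, shows that the machines have the classes of the pattern and that their surplus equals the target. In each coordinate of the labels, the machines and the pattern have the same sum.

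Let $\Phi$ be the sum of the squares of all label coordinates. We compare $\Phi$ of the machines of an exact part with $\Phi$ of its pattern.

- In an order part or a stock part, all labels of the pattern are equal.
- In a link part, the two labels of the pattern agree outside coordinate $k_t$. The check digit fixes this coordinate for the machine in the class of $v_t$, and hence also for the other machine.

By strict convexity, the difference in $\Phi$ is nonnegative in both cases, and it is at least $1$ unless the part is proper. For an inexact part, the difference is at least $-\Delta rD^2$. The differences add up to zero over all parts. Therefore at most $(1+\Delta rD^2)\xi$ parts are improper.

Set $x=1$ if the part of the order of kind $x$ is proper and on, and $x=0$ otherwise. Consider the equation $e$ of a clause. Take the parts of the stock $e$, of the stocks $f_x$ and of both orders for all variables $x$ of $e$, and of the links between them. Suppose that all these parts are proper.

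Along each of the edges concerned, the two ends then receive opposite values of $b$. The part of $f_x$ forces exactly one of the two orders of $x$ to be on. The part of $e$ then forces (1), so the clause is satisfied.

Each part is taken in this way for at most $d_0$ clauses. Hence at least $\zeta N'/d_0$ parts are improper, and $\xi=\Omega(N'/D^2)$. Every inexact part has a machine with $d_i\neq0$. By (4), the cost exceeds $(1+\epsilon)C^*$ for a suitable $\epsilon$ with $1/\epsilon=O(s_{max}^2D^2)=O(N'^{2+8/r})$. ∎

**Theorem 2.** *Assume SH, and let $0<\theta<1/2$. Then $Q|G=\textit{complete multipartite},p_j=1|\sum C_j$ has no scheme running in time $|I|^{O((1/\epsilon)^{1/2-\theta})}$. In particular, it has none running in time $2^{O((1/\epsilon)^{1/2-\theta})}|I|^{O(1)}$.*

*Proof.* Choose $r$ so that $\kappa=(2+8/r)(1/2-\theta)<1$. By Lemma 4, such a scheme would decide 3-SAT in time $2^{N^\kappa(\log N)^{O(1)}}$, contrary to SH. ∎

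### D. An EPTAS for $Q|G=\textit{complete multipartite},p_j=1|\sum C_j$

Call $w_i=1/s_i$ the *weight* of machine $i$, so that its cost is $w_iT(c_i)$. The scheme rests on the identity
$$(w-\omega)T(u)+\omega T(y)=wT(y)+(w-\omega)\bigl(T(u)-T(y)\bigr).\tag{5}$$
On the left, the true weight $w$ and the true load $y$ occur in separate terms. If $\omega$ and $u$ approximate them with precision $\sqrt\epsilon$, then the last term on the right is a relative error of only $O(\epsilon)$. So a dynamic program needs to remember machines only with precision $\sqrt\epsilon$.

#### 1) Basic definitions

Let $\delta\le1/4$ be a power of two, and let $\epsilon=\delta^2$. It is enough to obtain the ratio $1+O(\epsilon)$.

For $\eta\in\{\delta,\epsilon\}$, a positive integer is *$\eta$-round* if it has the form $a2^b$ with integers $a\le2/\eta$ and $b\ge0$. Let $\lceil y\rceil_\eta$ be the least $\eta$-round integer not below the positive integer $y$. Then $\lceil y\rceil_\eta\le(1+\eta)y$, and every $\delta$-round integer is $\epsilon$-round.

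**Lemma 5.** *Suppose that a set of machines has integer loads of total $y>0$ and cost $C$, and let $\lambda\ge1$. Then any number $y'\le\lambda y$ of jobs of one part can be scheduled on these machines at cost at most $\lambda^2C$.*

*Proof.* Extend $T$ linearly between consecutive integers. On $[l-1,l]$ we then have $T(x)=l(x-(l-1)/2)$, so $xT'(x)\le2T(x)$. It follows that $T(\lambda x)\le\lambda^2T(x)$.

Multiply all loads by $y'/y$. While two loads are fractional, shift load between them, in a direction that does not increase the cost, until one becomes integral. Since $y'$ is an integer, all loads end up integral. ∎

We assume that the instance is feasible, and we preprocess it as follows.

1. Keep at most $n$ fastest machines. Add dummy jobs to round the size of every part up to an $\epsilon$-round integer. From now on $n$ includes these jobs.
2. Guess a number between the optimum and twice the optimum, and scale the weights so that this number is $1$. If $w$ is the largest weight used by an optimal schedule, then the optimum lies in $[w,n^2w]$. So $O(m\log n)$ guesses suffice.
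3. Delete the machines with $w_i>1$, and raise all weights below $\epsilon/n^2$ to this value.

Step 1 costs a factor $(1+\epsilon)^2$ by Lemma 5, and step 3 adds at most $\epsilon$. So for the right guess, the optimum has grown by a factor $1+O(\epsilon)$. Its new value $\mathrm{OPT}$ lies in $[1/2,2]$.

Number the machines so that $w_1\ge w_2\ge\cdots$. Exchanging the contents of two machines preserves feasibility. We can therefore fix an optimal schedule with loads $c_1\le c_2\le\cdots$.

**Lemma 6.** *The optimal schedule has the following properties.*

(i) *If machines $a$ and $b$ process the same part, then $w_bc_b\le2w_ac_a$.*

(ii) *Let machine $i$ process a part that uses at least two machines. If $c_i\le\lambda c_{i'}$ for a machine $i'$ and some $\lambda\ge1$, then $w_{i'}\le8\lambda^2w_i$.*

*Proof.* Moving one job from $b$ to $a$ does not help, so $w_bc_b\le w_a(c_a+1)$. This proves (i). It also proves (ii) when $i$ and $i'$ process the same part.

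Otherwise let $a$ be a least loaded machine of the part of $i$, and let $b$ be another machine of that part. Move all jobs of $a$ to $b$. The cost of $b$ grows by at most $2c_aw_bc_b\le4c_aw_ic_i$.

Next move $\min\{c_a,c_{i'}\}\ge c_a/\lambda$ jobs from $i'$ to $a$. Machine $a$ costs no more than it did originally, and $i'$ saves at least $c_aw_{i'}c_{i'}/(2\lambda)$. By optimality, $w_{i'}c_{i'}\le8\lambda w_ic_i$, which gives (ii). ∎

The *level* of a positive integer $y$ is $\lfloor\log_{1/\epsilon}y\rfloor$. A load $y$ is *small* for a part of size $d$ if its level is at least two below the level of $d$, and *large* otherwise. Small loads satisfy $y<\epsilon d$, and large loads satisfy $y>\epsilon^2d$.

A *group* is a pair $q=(\omega,u)$, where $\omega\in[\epsilon/(2n^2),1]$ is a power of $1+\delta$ and $u\le2n$ is $\delta$-round. Machine $i$ with load $y$ belongs to the group with $\omega\le w_i<(1+\delta)\omega$ and $u=\lceil y\rceil_\delta$. Put
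$$P=(1+\text{number of groups})\cdot(\text{number of $\epsilon$-round integers up to }n),\qquad M=P/\epsilon^3.$$
Both numbers are $(\epsilon^{-1}\log n)^{O(1)}$.

The *price* of a group is $\pi(q)=\omega T(u)$. Its *unit* $\gamma(q)$ is the least of the numbers $1,2,4,\dots$ with $\gamma(q)\pi(q)\ge1/M$.

#### 2) State vectors

The algorithm works in stages $d=1,\dots,n$. It *opens* the machines in the order of their numbers, and it serves the parts in order of nondecreasing size. A *state vector* has the following fields.

- The stage $d$, the number of opened machines, and the number of served parts.
- Counters $Z_0,Z_1,Z_2\in\{0,\dots,2n\}$. They record the available load of *pooled* machines at the level of $d$, at the preceding level, and at all lower levels, respectively.
- A counter $Y\in\{0,\dots,2n\}$ for the available load of *spare* machines.
- The *store*, which is a multiset of at most $m$ groups.

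The store may contain at most $W$ distinct groups, where $W$ is a sufficiently large constant multiple of $\delta^{-1}\log\epsilon^{-1}$. With at most one exception, the multiplicity of each group $q$ must be $a\gamma(q)$ for an integer $a\le4M$.

There are four kinds of moves. A move is allowed if it results in a state vector.

**(M1)** Open the next machine $i$, and do one of the following:

- leave it idle, at cost $0$;
- let it serve the next part alone, if this part has size $d$, at cost $w_iT(d)$;
- pool it with load $d$ and add $d$ to $Z_0$, at cost $w_iT(d)$;
- make it spare with load $d$ and add $d$ to $Y$, at cost $4w_iT(d)$;
- add its group $(\omega,u)$ for load $d$ to the store, at cost $(w_i-\omega)T(u)$.

**(M2)** Serve the next part, if it has size $d$, by subtracting $d$ from $Y$. The cost is $0$.

**(M3)** Serve a *batch* consisting of the next $B$ parts, all of size $d$. To do so, choose an integer $z\ge0$ and a list of groups $(\omega_l,u_l)$ with integer loads $0\le y_l\le u_l$, such that $z+\sum_ly_l\ge d$. For each entry of the list, remove $B$ copies of its group from the store. Subtract $Bz$ from $Z_2$. The cost is $B\sum_l\omega_lT(y_l)$.

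**(M4)** Increase $d$ by one, at cost $0$. If the level of $d$ grows, replace $(Z_0,Z_1,Z_2)$ by $(0,Z_0,Z_1+Z_2)$.

A *complete path* is a sequence of moves that starts from the empty state of stage $1$ and serves all parts. The algorithm finds a cheapest complete path and converts it into a schedule.

#### 3) From a path to a schedule

**Lemma 7.** *A complete path of cost $C$ can be converted in polynomial time into a schedule of cost at most $C/(1-\epsilon)^2$.*

*Proof.* Follow the path while keeping track of the actual machines. We maintain the invariant that the unassigned machines behind each counter have total load at least the value of that counter.

In (M2), all spare loads are at most $d$, and their total is at least $d$. If one of them is at least $d/2$, assign that machine to the part. Otherwise assign spare machines until their total load reaches $d/2$. In both cases the total lies in $[d/2,d]$, which preserves the invariant. By Lemma 5, the factor $4$ paid in (M1) suffices to schedule the whole part. This is the half-covering argument of [12].

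In (M3), give each part its stored machines, with the loads $y_l$. By (5), the two payments made for such a machine cover its true cost. Then add machines counted in $Z_2$ for as long as their total load stays at most $z$. Their loads are below $\epsilon d$, so this total reaches at least $z-\epsilon d$. The part thus receives load at least $(1-\epsilon)d$, and Lemma 5 completes its schedule. ∎

#### 4) From the optimal schedule to a path

**Lemma 8.** *There is a complete path of cost $(1+O(\epsilon))\mathrm{OPT}$.*

*Proof.* For every used machine put $y_i=\lceil c_i\rceil_\epsilon$, and let $q_i$ be its group for this load. The loads $y_i$ are nondecreasing. Within a part $J$, each of them is at most $|J|$ and their sum is at least $|J|$. We also have
$$w_iT(y_i)\le2\pi(q_i)\le4w_iT(c_i).\tag{6}$$
Call $(q_i,y_i)$ the *type* of machine $i$. Every machine will keep its type, although it may move to another part.

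*Forming batches.* Parts that use one machine are left unchanged. For any other part $J$, let $B_J$ be the largest unit $\gamma(q_i)$ among its machines with large loads, or $1$ if there is no such machine. If $B_J=1$, then $J$ is a batch by itself. Otherwise we call $J$ *cheap*.

Let $J$ be cheap, and let its machine $a$, with group $q_a=(\omega,u)$, attain $B_J$. Then $|J|<u/\epsilon^2$. By Lemma 6(i), the cost of $J$ in the optimal schedule satisfies
$$\mathrm{cost}(J)\le2|J|w_ac_a\le4\omega u^2/\epsilon^2\le8\pi(q_a)/\epsilon^2.$$
Since $\gamma(q_a)>1$, we have $\gamma(q_a)\pi(q_a)<2/M$. Hence
$$B_J\,\mathrm{cost}(J)\le\frac{16}{\epsilon^2M}.\tag{7}$$

Describe a cheap part by a vector $v(J)$ that indicates its size and counts its machines of each type. This vector has at most $P$ coordinates. By Carathéodory's theorem for cones,
$$\sum_{J\text{ cheap}}v(J)=\sum_{K\in\mathcal K}x_Kv(K),$$
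where $\mathcal K$ is a set of at most $P$ cheap parts and the $x_K$ are nonnegative reals.

From the cheap parts and their machines, form $\lfloor x_K/B_K\rfloor$ batches of $B_K$ copies of $K$, for each $K\in\mathcal K$. A copy of $K$ has the same size and the same machine types as $K$. Declare the remaining parts and machines spare. Their total vector is $\sum_Kr_Kv(K)$, where $0\le r_K<B_K$. By (6) and (7),
$$\sum_{i\text{ spare}}w_iT(y_i)\le4\sum_{K}r_K\,\mathrm{cost}(K)\le64\epsilon.\tag{8}$$
Furthermore, for every $d$,
$$\sum_{i\text{ spare},\ y_i\le d}y_i\ \ge\sum_{K:\ |K|\le d}r_K|K|\ =\sum_{J\text{ spare},\ |J|\le d}|J|.\tag{9}$$

*The path.* First open the idle machines. In stage $d$, open the machines with $y_i=d$, as follows.

- The machine of a one-machine part serves its part at once. This is possible because parts of equal size are interchangeable.
- A spare machine is counted in $Y$.
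- A machine of a batch is pooled if its load is small for its part, and stored otherwise.

Then serve the batches of size $d$ by (M3), with $z$ equal to the total small load of one part. Serve the spare parts of size $d$ by (M2).

By then all machines of these batches have been opened, and their small loads have reached $Z_2$. The counter $Y$ stays nonnegative by (9). No counter exceeds $\sum_iy_i\le2n$.

*The store is admissible.* A machine in the store at stage $d$ has a large load for a part of size at least $d$. So $\epsilon^2d/2\le c_i\le d$. In the optimal schedule it processes a part that uses at least two machines. By Lemma 6(ii), the weights of all such machines are within a factor $32/\epsilon^4$ of each other.

Thus each of $\omega$ and $u$ takes $O(\delta^{-1}\log\epsilon^{-1})$ values in the store. Along the order of the machines, $\omega$ never increases and $u$ never decreases. The number of distinct groups is therefore at most the sum of these two numbers of values, which is at most $W$.

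The same monotonicity shows that the machines of a group are consecutive. So at most one group is partly opened at any moment. Units are powers of two, so every batch takes a multiple of $\gamma(q)$ stored machines from group $q$. Hence the multiplicity of a fully opened group $q$ is a multiple of $\gamma(q)$. By (6), this multiplicity is at most $2\,\mathrm{OPT}/\pi(q)\le4M\gamma(q)$.

*The cost.* We have $\sum_iw_iT(y_i)\le(1+\epsilon)^2\mathrm{OPT}$. By (5), a stored machine is overcharged by
$$(w_i-\omega)\bigl(T(u)-T(y_i)\bigr)\le\delta w_i\cdot3\delta\,T(y_i)=3\epsilon\,w_iT(y_i).$$
By (8), the spare machines are overcharged by at most $192\epsilon$ in total. Since $\mathrm{OPT}\ge1/2$, the claim follows. ∎

**Theorem 3.** *There is a scheme for $Q|G=\textit{complete multipartite},p_j=1|\sum C_j$ with running time $2^{O(\epsilon^{-1/2}\log^2\epsilon^{-1})}|I|^{O(1)}$.*

*Proof.* For each guess in the preprocessing, find a cheapest complete path, if there is one, and apply Lemma 7. Remove the dummy jobs and return the best schedule obtained. By Lemma 8, the ratio is $1+O(\epsilon)$.

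The number of state vectors is
$$n^{O(1)}(PM)^{O(W)}=n^{O(1)}(\epsilon^{-1}\log n)^{O(W)}.$$
Since $(\ln n)^a\le a!\,n$ for every positive integer $a$, this number is $2^{O(W\log\epsilon^{-1})}n^{O(1)}$.

A cheapest move between two given state vectors can be found in time polynomial in $|I|$ and $1/\epsilon$. Indeed, for (M3) the two vectors determine $B$, $z$ and the list of groups. The loads are then chosen by dynamic programming over their sum.

A shortest path computation therefore takes the stated time. Dividing $\epsilon$ by a suitable constant at the outset gives the ratio $1+\epsilon$. ∎
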